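# The Condition Number of Causal Effect Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable causal effect is a function of the observational distribution, but this function may amplify small errors. Schulman and Srivastava showed that the amplification factor, or condition number, can reach $\exp(n^{0.49})$ on $n$ observed variables. They asked for an algorithm that bounds it tightly for a given graph. We prove that the worst case is $\Theta(3^{n/2})$. This order is attained by the effect of one variable on one other variable, whichever identification formula is used. We also prove that approximating the condition number within a factor $2^{n^{1-\delta}}$ is NP-hard for every $\delta>0$. Both results follow from a family of graphs whose condition numbers we express exactly through fractional chromatic numbers. The instability can persist when edges are deleted at random. Without hidden confounders, we compute the condition number of $P(Y\mid do(V\setminus Y))$ exactly in linear time.

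## 1 Introduction

When experiments are unavailable, causal effects must be computed from observational data and a causal graph. Complete algorithms decide when this is possible and return a formula for the effect [6, 13, 14]. Their guarantee assumes exact inputs. In practice, (i) the observational distribution is known only approximately, and (ii) the graph omits edges that are believed to be unlikely or weak.

Schulman and Srivastava [12] related both issues to the *condition number* of identification, the factor by which relative errors in the input can grow in the output. They constructed graphs on $n$ vertices with condition number $\Omega(\exp(n^{0.49}))$. They also raised the question of computing tight bounds on this number from the graph, so that competing designs could be compared before data are collected.

Gordon, Kumar, Schulman and Srivastava [5] gave an upper bound for graphs with small confounded components and an analytic characterization of the condition number. They showed that equivalent formulas can differ greatly in stability, so an unstable formula need not indicate an unstable problem. Sankararaman, Louis and Goyal [11] observed that the example of [12] is fragile, since deleting some edges at random alleviates it. Related work bounds the nesting depth of the output of the ID algorithm [8] and notes that writing out a derivation can enlarge it exponentially [15].

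In this paper we determine the worst-case condition number and show that it cannot be approximated efficiently. Our approach has a parallel in the work of Akbari et al. [1] on uncertain causal networks, which does not consider stability. There, edges are present independently, and logarithms turn the search for a most probable subgraph into the minimization of an additive edge cost. A similar minimization arises here inside a single causal model. Each confounder is active independently with small probability, so the probability of an observation is governed by the cheapest set of active edges that explains it. We use two tools from [1]: the inheritance of formulas by subgraphs, and the random-edge model in Theorem 4.1.

Our contributions are the following.

1. The largest condition number on $n$ vertices is $\Theta(3^{n/2})$. The worst-case length of a shortest subtraction-free identification formula has the same order.
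2. Unless P = NP, no polynomial-time algorithm bounds the condition number of a given graph within a factor $2^{n^{1-\delta}}$. This answers the question of [12] negatively for efficient algorithms. We give an exact algorithm for graphs without confounding.
3. Condition numbers $2^{\Omega(n/\log n)}$ can survive random edge deletion. Moreover, the error from omitting one weak edge can be amplified exponentially, even with binary variables and conditional probabilities bounded away from zero.

## 2 Preliminaries

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on a set $V$ of $n$ vertices. We write $\mathcal G[H]$ for the subgraph induced by $H$, and $\mathcal G'\subseteq\mathcal G$ if $\mathcal G'$ is obtained by deleting edges. The ancestors $Anc_{\mathcal G}(Y)$ include $Y$. A set is *ancestral* if it contains all its ancestors.

A *model* $M$ of $\mathcal G$ has an independent hidden variable for each bidirected edge. Each vertex has a *mechanism*, which is its conditional distribution given its parents and its incident hidden variables. All domains are finite, and the observational distribution $P^M$ is strictly positive. We write $P_X(Y)=P(Y\mid do(X))$ and $Q[Y]=P_{V\setminus Y}(Y)$. The function $Q[Y]$ depends only on $Y$ and its parents.

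**Definition 2.1 (Identifiability).** A functional $\mathcal F$ is *valid* for a query $q=P_X(Y)$ in $\mathcal G$ if $q^M=\mathcal F(P^M)$ for every model $M$ of $\mathcal G$. The query is *identifiable* if a valid functional exists.

**Definition 2.2 (District and hedge [2, 13]).** A set $D$ is a *district* if the bidirected edges of $\mathcal G[D]$ connect it. A *hedge* for $D$ is a district $H\supsetneq D$ with $Anc_{\mathcal G[H]}(D)=H$.

**Fact 2.3 ([14]).** Let $H\subseteq V$.

1. If $A$ is ancestral in $\mathcal G[H]$, then $Q[A]=\sum_{H\setminus A}Q[H]$.
2. $Q[H]$ is the product of $Q[C]$ over the maximal districts $C$ of $\mathcal G[H]$.
3. For such a district $C$ and a topological order $h_1,h_2,\dots$ of $H$,
$$Q[C]=\prod_{h_j\in C}\frac{Q[h_1,\dots,h_j]}{Q[h_1,\dots,h_{j-1}]}.$$

**Fact 2.4 ([6, 7, 13]).** Let $S=Anc_{\mathcal G[V\setminus X]}(Y)$. Then $P_X(Y)=\sum_{S\setminus Y}Q[S]$. This query is identifiable if and only if no maximal district of $\mathcal G[S]$ has a hedge.

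### 2.1 Problem setup

For positive functions on a common finite domain, we measure relative error by
$$d(f,f')=\max_x|\log f(x)-\log f'(x)|.$$

**Definition 2.5 (Condition number).** For an identifiable query $q$,
$$\kappa(\mathcal G,q)=\sup\frac{d(q^M,q^{M'})}{d(P^M,P^{M'})},$$
where $M,M'$ range over models of $\mathcal G$ with the same observed domains and $P^M\ne P^{M'}$.

**Problem 1.** Determine the growth of $K(n)$, the largest condition number of an identifiable query on $n$ vertices.

A *subtraction-free formula* is built from marginal probabilities of $P$ and positive constants by sums, products and quotients. Summation over variables is allowed. Its *length* is the number of occurrences of marginal probabilities, so a conditional probability counts twice. The formulas of the ID algorithm are of this kind.

**Example 1.** The napkin graph [10] consists of $w\to z\to x\to y$, $w\leftrightarrow x$ and $w\leftrightarrow y$. In this graph,
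$$P_x(y)=\frac{\sum_w P(x,y\mid w,z)P(w)}{\sum_w P(x\mid w,z)P(w)}.$$
This formula has length 6. Theorem 3.4 will show that the condition number is exactly 6. In other words, the errors of all six terms can be aligned without leaving the model.

**Problem 2.** Given $\mathcal G$ and an identifiable query $q$, compute a tight upper bound on $\kappa(\mathcal G,q)$.

**Remark 2.1.** In [5, 12], the input of an identification formula is perturbed infinitesimally. Definition 2.5 does not refer to a formula. Our lower bounds use arbitrarily small perturbations within the model, so they apply to every valid formula. Our upper bounds come from explicit functionals and hold for all positive perturbations, including those outside the model. The results therefore also hold if $\kappa$ is defined as the worst-case condition number of the most stable valid functional.

## 3 Reduction from fractional coloring and establishing complexity

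We start with two elementary properties. Proofs are deferred to Appendix A.

**Lemma 3.1.**

1. If $\mathcal G'\subseteq\mathcal G$, every functional valid in $\mathcal G$ is valid in $\mathcal G'$ [1], and $\kappa(\mathcal G',q)\le\kappa(\mathcal G,q)$.
2. If $q$ has a valid subtraction-free formula of length $L$, then $\kappa(\mathcal G,q)\le L$.

**Theorem 3.2.** Every identifiable query has a valid subtraction-free formula of length less than $1.6\cdot3^{n/2}$. For $Q[D]$ with $D$ a district, length $2\cdot3^{n/2-1}$ suffices.

For the lower bounds, we stack napkin graphs and place an undirected graph on each level. The *fractional chromatic number* $\chi_f(F)$ is the least total weight of a nonnegative weighting of the independent sets of $F$ that covers each vertex with weight one. By linear programming duality, it is also the largest total weight of a nonnegative vertex weighting in which each independent set has weight at most one.

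**Definition 3.3 (Napkin tower).** Let $F_1,\dots,F_m$ be undirected graphs, where $F_i$ has vertices $1,\dots,k_i$ and $k_i\ge1$. Level $i$ of the ADMG $\mathcal N(F_1,\dots,F_m)$ consists of $W_i=\{w_{ia}\}$ and $Z_i=\{z_{ia}\}$, for $1\le a\le k_i$. The edges are:

- (a) $w_{ia}\to z_{ia}$;
- (b) $z_{ja}\to w_{ib}$, for $j<i$ and all $a,b$;
- (c) $w_{ja}\leftrightarrow w_{ib}$ and $w_{ja}\leftrightarrow z_{ib}$, for $j<i$ and all $a,b$;
- (d) $w_{ia}\leftrightarrow w_{ib}$ and $w_{ia}\leftrightarrow z_{ib}$, for each edge $\{a,b\}$ of $F_i$ with $a<b$.

When every $F_i$ is a single vertex, we write $\mathcal N_m$ and drop the second index. The napkin graph is $\mathcal N_2$.

**Theorem 3.4.** In $\mathcal N(F_1,\dots,F_m)$, the query $Q[Z_m]$ is identifiable and its condition number is
$$2\chi_f(F_m)\prod_{i<m}\bigl(2\chi_f(F_i)+1\bigr).$$

The lower bound perturbs the mechanisms by amounts that grow exponentially with the level. Whenever a perturbed rare event occurs, confounders report it to the earlier levels. Those levels then take values whose own perturbations almost cancel it. An intervention breaks this cancellation.

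If $F_m$ is a single vertex, then $w_m$ is the only parent of $z_m$, and the query is $P(z_m\mid do(w_m))$. Combining the three results above resolves Problem 1.

**Corollary 3.5.** For $n\ge2$,
$$2\cdot3^{\lfloor n/2\rfloor-1}\le K(n)<1.6\cdot3^{n/2}.$$
In $\mathcal N_m$, both the condition number of $P(z_m\mid do(w_m))$ and the length of its shortest valid subtraction-free formula equal $2\cdot3^{m-1}$.

Using the same graph on many levels gives our answer to Problem 2.

**Theorem 3.6.** Fix $\delta\in(0,1)$ and $C\ge1$. Given $\mathcal G$ and an identifiable query $P_x(y)$ with one treatment and one outcome, it is NP-hard to compute a number $B$ with
$$\kappa\le B\le2^{n^{1-\delta}}\kappa^C,\qquad\text{where }\kappa=\kappa(\mathcal G,P_x(y)).$$

## 4 Instability under uncertain edges

By Lemma 3.1, deleting edges can only improve conditioning. In view of [11], one might hope that severe instability disappears in the probabilistic ADMGs of [1]. The next result shows that it can remain.

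**Theorem 4.1.** Fix $p\in(0,1]$. There are ADMGs with $n\to\infty$ vertices and a distinguished edge $x\to y$ with the following property. Keep $x\to y$, and keep every other edge independently with probability $p$. Then $P_x(y)$ is identifiable in every resulting graph, and its condition number is $2^{\Omega(n/\log n)}$ with probability $1-o(1)$.

We next consider the error caused by deleting an edge to obtain identifiability. Following [12], call a directed edge *$\epsilon$-weak* if changing its tail, with all other inputs fixed, changes each probability in the mechanism of its head by a factor of at most $\exp(\epsilon)$. Large errors from weak dependences are known in linear models [3].

**Theorem 4.2.** For each $m\ge1$, there are an ADMG $\mathcal B_m$ on $2m+1$ vertices, an identifiable query $Q[y]$, and a directed edge $e\notin\mathcal B_m$ with the following property. For all sufficiently small $\epsilon>0$, there are binary models $M^*$ of $\mathcal B_m+e$ and $M$ of $\mathcal B_m$ such that:

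1. $e$ is $\epsilon$-weak in $M^*$;
2. $P^{M^*}=P^M$, and each value of each variable has probability at least $1/100$ given all other observed variables;
3. $d(Q^{M^*}[y],Q^M[y])\ge1.4^m\epsilon/4$.

Moreover, $\kappa(\mathcal B_m,Q[y])\ge1.4^m/2$ even over binary models satisfying the $1/100$ bound.

By the second item, no amount of observational data reveals that the deletion was a mistake.

## 5 Algorithmic approaches

The proof of Theorem 3.2 computes the length of its formula in polynomial time, without writing the formula out. Lemma 3.1, applied to the edgeless subgraph, gives $\kappa\ge1$. This length is therefore an upper bound on $\kappa$ within a factor $2^{O(n)}$. By Theorem 3.6, the exponent cannot be improved to $n^{1-\delta}$ unless P = NP.

Without confounding there is an exact answer. Split a directed path into maximal segments that lie entirely inside or entirely outside $Y$, and call these segments its *runs*.

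**Proposition 5.1.** If $\mathcal G$ has no bidirected edges and $Y\ne\emptyset$, then $\kappa(\mathcal G,Q[Y])$ is the largest number of runs on a directed path ending in $Y$. It is computable in linear time.

## 6 Concluding remarks

We determined the worst-case condition number of causal identification up to a constant factor, and showed that it is hard to approximate for a given graph. For uncertain networks, these results suggest weighing the stability of an identifiable subgraph along with its plausibility.

Our results have limitations. Definition 2.5 ranges over all finite domains. Corollary 3.5 needs at most six values per observed variable and Theorem 4.2 needs two, but the hardness proof uses growing domains. We do not know whether $\kappa$ is exactly computable for all ADMGs when running time is unrestricted. Finally, Theorem 4.1 concerns random graphs with worst-case parameters. We do not address stability for typical parameters [11].

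# Appendix

## A Formal proofs

### A.1 Proof of Lemma 3.1

Every model of $\mathcal G'$ is a model of $\mathcal G$ whose mechanisms ignore some inputs. This gives the first claim.

For the second, distances at most add under products and quotients. The distance between two sums of positive terms is at most the largest distance between corresponding terms. In particular, marginalization does not increase distance. Induction on the formula gives $d(\mathcal F(P),\mathcal F(P'))\le L\,d(P,P')$. ∎

### A.2 Proof of Theorem 3.2

Let $C$ be a maximal district of $\mathcal G[H]$, and let $k=|H\setminus C|$. The product in Fact 2.3(3) telescopes along each block of consecutive vertices of $C$. A block leaves two marginals of $Q[H]$, or one if it starts at $h_1$. There are at most $k$ blocks that do not start at $h_1$. Passing from $Q[H]$ to $Q[C]$ therefore multiplies the length by at most
$$2k+1\le3^{(k+1)/2}.\tag{1}$$

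Let $D$ be a district with no hedge. Put $H_0=Anc_{\mathcal G}(D)$. Let $C_j$ be the maximal district of $\mathcal G[H_j]$ containing $D$, and put $H_{j+1}=Anc_{\mathcal G[C_j]}(D)$. If $C_j\ne D$, then $H_{j+1}\subsetneq C_j$, since otherwise $C_j$ would be a hedge. Hence there is a first index $r$ with $C_r=D$.

The formula $Q[H_0]=P(H_0)$ has length one, and passing from $C_j$ to $H_{j+1}$ is a marginalization. For $j<r$ we have $|H_j|-|H_{j+1}|\ge|H_j\setminus C_j|+1$. By (1), $Q[H_r]$ has a formula of length at most $3^{(|H_0|-|H_r|)/2}$.

The last step multiplies the length by at most $2\cdot3^{|H_r|/2-1}$:

- If $|D|\ge2$, then (1) gives a factor of at most $3^{(|H_r|-1)/2}$, and $\sqrt3<2$.
- If $|D|=1$, the factor is one when $|H_r|=1$ and at most two otherwise.

Thus $Q[D]$ has a formula of length at most $2\cdot3^{|Anc_{\mathcal G}(D)|/2-1}$. Any superfluous free variables can be set to fixed values.

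For a general query, apply Fact 2.4 and multiply the formulas for the maximal districts of $\mathcal G[S]$. In a topological order of $V$, the position of the last vertex of $D$ is at least $|Anc_{\mathcal G}(D)|$. These positions differ for different districts. The total length is therefore at most $\sum_{j=1}^n2\cdot3^{j/2-1}<1.6\cdot3^{n/2}$. ∎

### A.3 Proof of Theorem 3.4

Write $\chi_i=\chi_f(F_i)$, $V_i=W_i\cup Z_i$ and $\Lambda_i=\prod_{j<i}(2\chi_j+1)$. Then
$$\Lambda_i=1+\sum_{j<i}2\chi_j\Lambda_j.\tag{2}$$
Order the pairs $(w_{ia},z_{ia})$ lexicographically by $(i,a)$.

#### Identifiability and the upper bound

Let $H$ be a union of pairs, and let $(w,z)$ be its first pair. Bidirected edges join $z$ only to earlier pairs, so $\{z\}$ is a maximal district of $\mathcal G[H]$. Also, $z$ is the only child of $w$. By Fact 2.3, $Q[z]$ is determined by $Q[H]$, and
$$Q[H\setminus\{w,z\}]=\sum_w Q[H]/Q[z].$$
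By induction, every $Q[z_{ia}]$ is identifiable, and so is $Q[Z_i]=\prod_aQ[z_{ia}]$. Starting from the ancestral set $V_1\cup\dots\cup V_i$, we obtain
$$Q[V_i]=\sum_{W_1,\dots,W_{i-1}}\frac{P(V_1,\dots,V_i)}{\prod_{j<i}Q[Z_j]}.\tag{3}$$

Let $I$ be independent in $F_i$, and let $W_I,Z_I$ be the corresponding vertices of level $i$. Both $W_I$ and $W_I\cup Z_I$ are ancestral in $\mathcal G[V_i]$, and neither contains a bidirected edge. Hence
$$\prod_{a\in I}Q[z_{ia}]=Q[Z_I]=\frac{Q[W_I\cup Z_I]}{Q[W_I]}$$
is a ratio of two marginals of $Q[V_i]$. An optimal fractional coloring $(\lambda_I)$ gives $Q[Z_i]=\prod_IQ[Z_I]^{\lambda_I}$, with $\sum_I\lambda_I=\chi_i$.

Consequently, the error in $Q[Z_i]$ is at most $2\chi_i$ times the error in $Q[V_i]$. By (2), (3) and induction, the error in $Q[V_i]$ is at most $\Lambda_i\,d(P,P')$. Thus $\kappa\le2\chi_m\Lambda_m$.

#### The models for the lower bound

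Choose weights $\theta_{ia}\ge0$ with $\sum_a\theta_{ia}=\chi_i$ such that each independent set of $F_i$ has weight at most one. For $\alpha\in[-1,1]^{k_i}$, let $I(\alpha)$ be the set of $b$ such that $\alpha_b\ne0$ and $\alpha_a=0$ for every neighbor $a<b$. This set is independent. Hence, for $f\in\{0,1\}^{k_i}$,
$$g_i(\alpha,f):=\sum_{b\in I(\alpha)}\theta_{ib}\,\alpha_b(2f_b-1)\in[-1,1].$$
We define models $M_{\epsilon,t}$ for small $\epsilon>0$ and $|t|\le1$.

*Domains.* Going downward from $j=m$, let $A_j$ consist of $0$, $1$ and all values $-g_i(\alpha,f)$ with $i>j$, $\alpha\in A_i^{k_i}$ and $f\in\{0,1\}^{k_i}$. This is a finite subset of $[-1,1]$. Each $z_{ia}$ is a bit. Each $w_{ia}=(\alpha_{ia},\eta_{ia})$ consists of an *amplitude* in $A_i$ and a bit. We write $f_{ia}=\mathbf 1[z_{ia}\ne\eta_{ia}]$. In $\mathcal N_m$, all amplitudes lie in $\{0,\pm1\}$.

*Hidden variables.* Each bidirected edge has a sender and a receiver. Its hidden variable is either silent or equal to a message.

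- On an edge of type (d), the sender is $w_{ia}$. A message is a nonzero amplitude in $A_i$.
- On $w_{ja}\leftrightarrow z_{ib}$ with $j<i$, the sender is $z_{ib}$. There is one possible message, called a *ping*.
- On $w_{ja}\leftrightarrow w_{ib}$ with $j<i$, the sender is $w_{ib}$. A message consists of a nonzero amplitude in $A_i$, a bit $\zeta$, and an optional *correction* $(\gamma',\beta,\eta)\in A_j\times A_j\times\{0,1\}$.

Let $E$ be the number of bidirected edges, and put $N=2E+n+1$. A ping has cost $N$. A message sent by a vertex of $W_i$ has cost $N^{i+1}$, plus one if it includes a correction. Each message of cost $c$ has probability $\epsilon^c$. Silence has the remaining probability and cost zero.

*Mechanisms.* For a vertex $v$, put $\nu_v=1$ if it receives no message of type (d), and $\nu_v=0$ otherwise. A vertex of $W_j$ is *driven* if it receives a message from some $W_i$ with $i>j$.

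1. The vertex $v=z_{ib}$ is ready if every edge on which it sends carries a ping. If ready, it *fires* with probability $\epsilon\exp(ts_v)$, where
$$s_v=2\Lambda_i\theta_{ib}\nu_v\alpha_{ib}.$$
Its value is $1-\eta_{ib}$ if it fires and $\eta_{ib}$ otherwise.

2. An undriven vertex $v=w_{ib}$ draws its bit uniformly. It is ready for $\alpha\in A_i\setminus\{0\}$ if every edge on which it sends carries a message of amplitude $\alpha$, and its message to each $w_{ja}$ with $j<i$ has $\zeta=z_{ja}$. For each such $\alpha$, it *fires* with amplitude $\alpha$ with probability $\epsilon\exp(ts_v)$, where
$$s_v=-\Lambda_i\theta_{ib}\nu_v\alpha+\sum2\Lambda_j\theta_{ja}\bigl(\gamma'-\beta\,\mathbf 1[z_{ja}\ne\eta]\bigr).\tag{4}$$
The sum is over the corrections $(\gamma',\beta,\eta)$ that $v$ sends, and $w_{ja}$ denotes the receiver. If $v$ does not fire, its amplitude is zero.

3. A driven vertex $w_{ja}$ selects the last $w$-vertex from which it receives a message, say at level $i$. From all its level-$i$ messages it forms the vector $\hat\alpha$ of amplitudes and the indicator vector $\hat f$ of pings, reading silence as zero. It computes $\gamma=-g_i(\hat\alpha,\hat f)$. If the selected message has a correction $(\gamma',\beta,\eta)$ with $\gamma'=\gamma$, it obeys the correction and takes the value $(\beta,\eta)$. Otherwise it takes the value $(\gamma,1-\zeta)$, where $\zeta$ is the bit of the selected message.

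Each rule uses only parents and incident hidden variables.

An *explanation* of a configuration $x$ is an assignment to the hidden variables under which $x$ has positive probability. Together with $x$, it determines which vertices fire. Its *cost* is the total message cost plus the number of firing vertices. Its *score* is the sum of $s_v$ over those vertices.

**Lemma A.1.** Every configuration has an explanation, and every cheapest explanation has score in $[-1,1]$.

*Proof.* Let $i$ be the last level with a nonzero amplitude, with $i=0$ if there is none. Let $S$ consist of all $z$-vertices with $f=1$ and all vertices of $W_i$ with nonzero amplitude. If $i\ge1$, put $\gamma=-g_i(\alpha_i,f_i)$, evaluated at the given configuration.

Let each vertex of $S$ send on all its edges, using the true amplitudes and bits, and let all other edges be silent. If $i\ge1$, let the last $w$-vertex of $S$ send the correction $(\gamma,\alpha_{ja},\eta_{ja})$ to each $w_{ja}$ with $j<i$. This is an explanation. Its cost is at most $EN^{i+1}+E+n<N^{i+2}$.

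Now take any cheapest explanation. By this bound, no $w$-vertex above level $i$ sends a message. Thus $W_i$ is undriven, and every vertex of $S$ must fire. All messages of the preceding paragraph are therefore present, possibly with different corrections. Any further message would cost at least $N$, whereas the corrections and firings above cost at most $E+n<N$. So there is no further message.

It follows that the $w$-vertices below level $i$ are driven and all compute $\gamma$. The firing vertices are exactly those of $S$. Every correction is obeyed, since an ignored correction could be removed to give a cheaper explanation.

We now add up the scores. Levels above $i$ contribute zero because their amplitudes vanish. This settles the case $i=0$. Apart from the correction terms in (4), level $i$ contributes $\Lambda_ig_i(\alpha_i,f_i)=-\Lambda_i\gamma$.

For $j<i$, no message of type (d) is sent at level $j$. Hence $z_{ja}$ contributes $2\Lambda_j\theta_{ja}\alpha_{ja}f_{ja}$. If $w_{ja}$ receives no correction, then $\alpha_{ja}=\gamma$ and $f_{ja}=1$. Otherwise, its unique correction contributes a further $2\Lambda_j\theta_{ja}(\gamma-\alpha_{ja}f_{ja})$. In both cases the combined contribution is $2\Lambda_j\theta_{ja}\gamma$. By (2), the score is
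$$\gamma\Bigl(\sum_{j<i}2\chi_j\Lambda_j-\Lambda_i\Bigr)=-\gamma\in[-1,1].\qquad∎$$

#### Completing the lower bound

By Lemma A.1, the observational distribution $P_{\epsilon,t}$ is positive. The joint probability of $x$ and an explanation of cost $c$ and score $s$ is
$$2^{-u}\epsilon^c\exp(ts)\,(1+O(\epsilon)),$$
where $u$ is the number of undriven $w$-vertices. The error term comes from silent edges and vertices that do not fire. Both it and its $t$-derivative are $O(\epsilon)$, uniformly for $|t|\le1$, with constants depending on the graph.

There are finitely many explanations, and their costs are integers. Hence $\partial_t\log P_{\epsilon,t}(x)$ is a weighted average of the scores of the cheapest explanations, up to $O(\epsilon)$. Lemma A.1 gives
$$d(P_{\epsilon,t},P_{\epsilon,0})\le(1+O(\epsilon))|t|.$$

Next, intervene on all vertices outside $Z_m$, setting every $w_{mb}$ to $(1,0)$. Consider the event that every $z_{mb}$ equals one. Its unique cheapest explanation consists of the pings sent by $Z_m$. Its score is $\sum_b2\Lambda_m\theta_{mb}=2\chi_m\Lambda_m$. The same expansion gives
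$$d(Q_{\epsilon,t}[Z_m],Q_{\epsilon,0}[Z_m])\ge(2\chi_m\Lambda_m-O(\epsilon))|t|.$$
For $t\ne0$ and small $\epsilon$, the two observational distributions differ, because the query is identifiable. Letting $\epsilon\to0$ proves $\kappa\ge2\chi_m\Lambda_m$. ∎

### A.4 Proof of Theorem 3.6

We use two results on the chromatic number $\chi$ of a graph $F$ with $k$ vertices. First, $\chi_f\le\chi\le(1+\ln k)\chi_f$ [9]. Second, for every $\rho>0$, approximating $\chi$ within $k^{1-\rho}$ is NP-hard [16].

Put $m=(4k)^{\lceil1/\delta\rceil}$. Build the tower with $m$ copies of $F$ followed by a single-vertex graph. It has $n=2km+2\le4km$ vertices, so its size is polynomial in $k$, and $n^{1-\delta}\le m$. Its query has one treatment and one outcome. By Theorem 3.4, $\kappa=2(2\chi_f+1)^m$.

Given $B$ as in the statement, put $\mu=B^{1/m}$. Then $\chi_f\le\mu\le2(6\chi)^C$. The number $\hat\chi=\min\{k,(1+\ln k)\mu\}$ satisfies
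$$\chi\le\hat\chi\le k^{1-1/C}\bigl((1+\ln k)\mu\bigr)^{1/C}\le12(1+\ln k)\,k^{1-1/C}\chi.$$
For large $k$, this approximates $\chi$ within $k^{1-1/(2C)}$. ∎

### A.5 Proof of Theorem 4.1

Start with $\mathcal N_m$, and put $x=w_m$ and $y=z_m$. Add $r=\lceil3p^{-3}\ln m\rceil$ *relays* to each level $j$. A relay $u$ at level $j$ has the edges
$$u\to w_j,\qquad u\leftrightarrow w_j,\qquad z_l\to u\ \ (l<j),\qquad u\leftrightarrow w_i,\ u\leftrightarrow z_i\ \ (i>j).$$
This resembles the edge-to-vertex gadget of [1, Appendix A.2]. The resulting graph $\mathcal G$ has $n=m(r+2)=O(m\log m)$ vertices.

*Identifiability.* Let $H_j$ be the union of the levels $j,\dots,m$, including relays. The vertex $z_j$ has no bidirected edge in $\mathcal G[H_j]$, and $H_{j+1}$ is ancestral in $\mathcal G[H_j\setminus\{z_j\}]$. By Fact 2.3, $Q[H_j]$ determines $Q[z_j]$ and $Q[H_{j+1}]$. Thus $P_x(y)=Q[z_m]$ is identifiable in $\mathcal G$. By Lemma 3.1, it is identifiable in every subgraph.

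*The random subgraph.* Consider a relay $u$ at level $j$ for which both edges to $w_j$ survive. It *serves* the tower edge $z_l\to w_j$ if $z_l\to u$ survives. It serves $w_j\leftrightarrow v$, with $v$ at a later level, if $u\leftrightarrow v$ survives.

Each of the fewer than $2m^2$ tower edges of types (b) and (c) is unserved with probability $(1-p^3)^r\le m^{-3}$. Let $J$ be the set of levels at which $w_j\to z_j$ survives, so that $m\in J$. With probability $1-o(1)$, all these tower edges are served and $|J|\ge pm/2$. Assume that this event holds.

*Simulation.* In $\mathcal N_m$, the levels in $J$ induce a copy of $\mathcal N_{|J|}$. Take two models of this copy, and embed all their domains in one finite cyclic group. We simulate both models in the random subgraph.

For each edge of type (b) or (c) in the copy, choose a serving relay $u$. Let $\xi$ be the value that $w_j$ needs from that edge. It is either $z_l$ or a hidden variable, which we now place on $u\leftrightarrow v$. Place a fresh uniform pad $\pi$ on $u\leftrightarrow w_j$, and give $u$ the coordinate $\xi+\pi$. Then $w_j$ recovers $\xi$ and runs its original mechanism. All unused vertices are independent fair coins.

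The relay coordinates are jointly uniform and independent of the original variables. Both observational distributions are therefore multiplied by the same uniform distribution, and both values of $Q[z_m]$ are unchanged. Hence
$$\kappa\ge2\cdot3^{|J|-1}=2^{\Omega(n/\log n)}.\qquad∎$$

### A.6 Proof of Theorem 4.2

The following lemma is related to the dimension theorem of Evans [4]. We give a direct proof.

**Lemma A.2.** Suppose that every two vertices of an ADMG are adjacent, and that all observed and hidden variables take values $\pm1$. On a dense set of parameters, the map from parameters to observational distributions has a surjective differential.

*Proof.* Fix a topological order, and use the probabilities $P(v=1\mid\text{predecessors})$ as coordinates. The mechanism of $v$ does not affect earlier coordinates, so the Jacobian with respect to the mechanisms is block triangular. The diagonal block of $v$ maps a function of its parents and hidden variables to the conditional expectation of that function given its predecessors.

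Consider the point where all hidden variables $\ell_{uv}$ are uniform and each vertex $u$ equals one with probability $\frac12+\frac1{4n}\sum_v\ell_{uv}$. The sum is over the later vertices $v$ with $u\leftrightarrow v$. Let $T$ be a set of predecessors joined to $v$ by bidirected edges, and let $h$ be a function of the parents of $v$. The diagonal block maps
$$h\prod_{u\in T}\ell_{uv}\quad\text{to}\quad h\prod_{u\in T}\frac u{2n}.$$
Since every predecessor is adjacent to $v$, these images span all functions of the predecessors. The Jacobian thus has full row rank at this point. One of its maximal minors is then a nonzero rational function, which is nonzero on a dense set. ∎

*The graph.* The vertices of $\mathcal B_m$ are $w_1,\dots,w_m,z_1,\dots,z_{m+1}$. Its edges are
$$w_k\leftrightarrow w_l\ (k\ne l),\qquad z_j\to z_i\ (j<i),\qquad w_k\to z_i\ (k>i),\qquad w_k\leftrightarrow z_i\ (k\le i).$$
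Every two vertices are adjacent. Put $y=z_{m+1}$, and let $e$ be $w_1\to z_1$.

Fix $i$, and let $H_j=\{w_k:k\ge j\}\cup\{z_j,\dots,z_i\}$. The set $H_1$ is ancestral. For $j\le i$, the vertex $w_j$ has no child in $H_j$, and $z_j$ has no bidirected edge in $H_j\setminus\{w_j\}$. Hence $Q[H_{j+1}]=\sum_{w_j}Q[H_j]/Q[z_j]$, where the sum is omitted if $j=m+1$. Since $Q[H_{i+1}]=P(w_{>i})$, and $Q[z_i]$ does not depend on $w_{\le i}$,
$$Q[z_i]=\sum_{w_{\le i}}\frac{P(w_{\le i},z_{\le i}\mid w_{>i})}{\prod_{j<i}Q[z_j]}.\tag{5}$$
This recursion defines valid functionals $\mathcal F_i$ that are smooth at every positive $P$.

*The perturbation.* Put $g=z_1w_1\cdots w_m$. For a binary model with parameters $\vartheta$, obtain $M^*_{\vartheta,t}$ by multiplying the mechanism of $z_1$ by $\exp(tg)$ and renormalizing, where $t\ge0$. This is a model of $\mathcal B_m+e$ in which $e$ is $4t$-weak. Its distribution $P_{\vartheta,t}$ is within distance $2t$ of $P_{\vartheta,0}$. Its value of $Q[y]$ does not depend on $t$, and so equals $\mathcal F_{m+1}(P_{\vartheta,0})$.

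Define $\vartheta_0$ as follows. The variable $z_1$ is an independent fair sign. The hidden variable on $w_k\leftrightarrow z_{k+1}$ equals one with probability $0.1$. The vertex $z_{k+1}$ copies it, and $w_k$ agrees with it with probability $0.9$. All other inputs are ignored. Every conditional probability of one variable given the others is at least $1/82$.

*The derivative at $\vartheta_0$.* Let the operator $A_k$ average $w_k$ over $P(w_k\mid z_{k+1})$, and let $B_k$ average it over $P(w_k)$. Let $B_{m+1}$ be the identity. Operators with different indices commute, and $A_k,B_k$ fix functions that do not involve $w_k$.

Put $\tau_i=\partial_t\log\mathcal F_i(P_{\vartheta_0,t})|_{t=0}$. At $\vartheta_0$ we have $Q[z_j]=P(z_j)$, and each numerator in (5) has logarithmic derivative $g$. Therefore
$$\tau_i=E_i\Bigl(g-\sum_{j<i}\tau_j\Bigr),\qquad E_i=A_1\cdots A_{i-1}B_i.$$

We claim that $\tau_i=B_i\Delta_ig$, where $\Delta_i=\prod_{k<i}(A_k-B_k)$. Assume this for smaller indices, and put $T_j=B_iA_j\cdots A_{i-1}\Delta_jg$. Then $E_ig=T_1$, and $E_i\tau_j=T_j-T_{j+1}$ for $j<i$. The sum telescopes to $\tau_i=T_i$, which proves the claim. When all $z$-variables equal one, we obtain
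$$\tau_{m+1}=\prod_{k=1}^m\bigl(\mathbb E[w_k\mid z_{k+1}=1]-\mathbb E[w_k]\bigr)=(0.8+0.64)^m=1.44^m.$$

*Conclusion.* By continuity and Lemma A.2, we can choose interior parameters $\vartheta$ near $\vartheta_0$ with three properties: the differential is surjective, the derivative above exceeds $1.4^m$, and the conditional probabilities exceed $1/100$.

By the submersion theorem, for all small $t>0$ there is a binary model $M$ of $\mathcal B_m$ with $P^M=P_{\vartheta,t}$. Its effect is $\mathcal F_{m+1}(P_{\vartheta,t})$, which lies at distance at least $1.4^mt$ from $\mathcal F_{m+1}(P_{\vartheta,0})$. Taking $t=\epsilon/4$ and $M^*=M^*_{\vartheta,t}$ proves the three items. Comparing $M$ with the model $\vartheta$ gives $\kappa\ge1.4^m/2$. ∎

### A.7 Proof of Proposition 5.1

For $v\in Anc_{\mathcal G}(Y)$, let $h(v)$ be the largest number of runs on a directed path from $v$ to $Y$, allowing one-vertex paths. These values are computed in linear time in reverse topological order. Let $b$ be their maximum.

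The function $h$ does not increase along edges, so each set $S_j=\{v:h(v)\ge j\}$ is ancestral. Also, $h(v)$ is odd exactly when $v\in Y$. Hence
$$Q[Y]=\prod_{v\in Y}P(v\mid pa(v))=\prod_{j=1}^bP(S_j)^{(-1)^{j-1}},$$
and $\kappa\le b$.

Conversely, take a path $v_1\to\dots\to v_r$ with $b$ runs that ends in $Y$. By Lemma 3.1, we may delete all other edges. Make the remaining vertices fair coins. Give the path vertices values in $\{0,\pm1\}$, put $v_0=0$, and set
$$P(v_i=\beta\mid v_{i-1}=\alpha)=\epsilon\exp\bigl(t(\beta-\alpha)\bigr)\qquad(\beta\ne\alpha).$$
Every transition probability, including those with $\beta=\alpha$, has logarithmic $t$-derivative $\beta-\alpha+O(\epsilon)$. For $P$, these derivatives telescope to $v_r+O(\epsilon)$, which has absolute value at most $1+O(\epsilon)$.

Evaluate $Q[Y]$ at $v_i=1$ for $v_i\in Y$ and $v_i=-1$ otherwise. Each run inside $Y$ contributes two to the logarithmic derivative, except that an initial run contributes one. The total is $b+O(\epsilon)$. Letting $\epsilon\to0$ gives $\kappa\ge b$. ∎
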